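# A security threshold for separating evaluation from generation by hashing and inverting

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor showed, assuming that quadratic residuosity is hard, that some distributions can be learned with an evaluator but not with a generator. His first candidate used only trapdoor permutations, and he left its hardness open. We study constructions of that type: a public circuit, with no access to the permutations, chooses some targets, and the sample lists their preimages.

We show that any trapdoor permutation on $n$ bits that cannot be inverted in time $2^{O(n/\log n)}$ yields the separation, with one preimage per sample. The reduction trains the learner repeatedly on its own filtered output. This level of security is necessary for black-box proofs. Relative to an oracle, a trapdoor permutation resists time $2^{\Omega(n/(q\log n))}$, yet every distribution of this type with at most $q$ preimages per key is learnable with a generator. For any number of preimages, a black-box reduction with $d$ rounds of training needs time $2^{\Omega(n/d)}$.

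We also show that statistical zero-knowledge proofs in the hidden-bits model cannot be made countable for NP, unless the polynomial hierarchy collapses.

## 1 Introduction

Kearns et al. [14] proposed two goals for a learner that sees samples from an unknown distribution $D$. It may output an *evaluator*, which computes the probability of a given string, or a *generator*, which produces new samples. Naor [21] proved that the first goal can be feasible when the second is not. His proof assumes that quadratic residuosity is hard, and uses a zero-knowledge proof system whose proofs can be counted.

Naor motivates the result with a much simpler distribution. Take two trapdoor permutations and output $(f_1^{-1}(y),f_2^{-1}(y))$ for a random $y$. Evaluation is immediate, but he could not prove that generation is hard for any family of permutations.

The separation has since become easier to obtain from algebraic assumptions. A random message together with its unique signature is a suitable distribution, so the schemes of [20, 18] give it. Risteski and Vuong [23] use signatures in a related way to show that learning to sample from Ising models is hard even when the parameters are known.

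For general permutations the closest results are negative. Verifiable random functions have no black-box construction from one-way permutations [4] or from trapdoor permutations [9], but they are a stronger primitive than the separation requires. Dodis, Oliveira and Pietrzak [6] showed that full domain hash signatures, which invert a permutation at one point, have no black-box security proof from one-wayness (see also [5]). Their adversary forges a signature. A learner has to do much more, since it must reproduce almost the whole distribution.

The goal of this paper is to determine how much security Naor's approach requires. We call a distribution *hash-and-invert* if a public circuit chooses targets, without calling the permutations, and the sample contains their preimages. Its *width* is the number of targets per key in one sample. The number of keys is unrestricted. Naor's candidate and full domain hash both have width one. We prove the following for permutations on $n$ bits.

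- Every trapdoor permutation that cannot be inverted in time $2^{O(n/\log n)}$ gives a class of width one that can be evaluated exactly after one sample, but cannot be learned with a generator. Under a similar assumption about claws, Naor's own candidate is hard for a suitable family of pairs.
- The exponent $n/\log n$ is optimal for black-box proofs of constant width. For width $o(n/\log^2 n)$, no polynomial-time black-box reduction from one-wayness exists.
- For any width, a black-box reduction with $d$ rounds of training needs time $2^{\Omega(n/d)}$. Our reduction matches this, up to the constant in the exponent, for $d$ up to a constant times $\log n$.

These results have limits. RSA and Rabin's function are not secure enough for the first one, although Corollary 3.3 gives an alternative assumption that concerns only polynomial time. The lower bounds cover hash-and-invert distributions, and not every conceivable use of a trapdoor permutation.

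Section 2 describes the ideas and their sources. Section 3 gives the definitions and the reduction, and Section 4 proves the lower bounds.

We also address a second question from [21]: whether the proof systems of [8, 15, 16], which work with general trapdoor permutations, can be made countable. The related notion of unique proofs has been achieved under specific assumptions [17, 22]. Section 5 shows that the hidden-bits layer common to [8, 15, 16] cannot be made countable unless the polynomial hierarchy collapses.

## 2 Intuition

A reduction that uses a learner must first give it samples, and samples seem to require the trapdoor. The way around this is that the size of the learned generator does not depend on how expensive the samples were.

Suppose that we want to invert $f$ at $y$. By exhaustive search we find many $x$ for which $f(x)$ agrees with $y$ on the first $n/d$ bits. We train the learner on them, and such points become cheap. By searching among the generator's outputs we match another $n/d$ bits, and we train again. After $d$ stages we have inverted $f$.

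Fixing a string block by block is familiar from [13], and from the way the collision-finding oracle of Haitner et al. [11] inverts a permutation. Using a learner to keep a recursion small goes back to Impagliazzo and Wigderson [12]. The difficulty here is that the generators are only approximate, and we have no way to correct them. To supply $t$ samples to the next stage, a generator needs error well below $1/t$, so it must itself be trained on $\mathrm{poly}(t)$ samples. The number of samples is therefore doubly exponential in $d$. As in the algorithm of Blum, Kalai and Wasserman [3], the two costs balance at $d=\Theta(\log n)$.

This may look like a defect of the analysis, but it is inherent. For the lower bound we build a learner that refuses to be trained on its own output. From [6] we take the idea of an oracle that helps only a caller who shows it more preimages than the description of the distribution could explain. That is not enough by itself. A caller can learn the hardest distribution that is offered for free, filter the output, and present the result as evidence for a slightly harder one.

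We therefore give each target a random *rank*, with high ranks very rare, and make targets of higher rank more expensive. A distribution near the boundary of what is free then has two kinds of exceptional samples. Some are slightly too expensive, and the generator may omit them. Others are far too expensive. Whenever the first kind is too common to omit, the second kind is common enough to appear in an honest training set. A caller who recycles free samples never obtains enough of the second kind. About $\log n$ ranks are needed to serve all accuracies, which is why the exponent $n/\log n$ reappears.

## 3 Tools, Definitions and Constructions

### 3.1 Definitions

Logarithms are base 2, and $\Delta$ denotes total variation distance. A class is *efficiently learnable with a generator* if some algorithm, given $\epsilon,\delta$ and samples from any member $D$, outputs with probability at least $1-\delta$ a circuit whose output distribution $G$ satisfies $\Delta(G,D)\le\epsilon$. Its running time must be polynomial in $1/\epsilon$, $1/\delta$ and the size parameter of $D$. Kearns et al. use the Kullback-Leibler divergence. By Pinsker's inequality our hardness results apply to their notion too, and so do the learners of Section 4.

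A family of *trapdoor permutations* has efficiently computable permutations $f_\kappa$ of $\{0,1\}^n$, and an efficient way to choose a key $\kappa$ together with a trapdoor for computing $f_\kappa^{-1}$. To *invert* the family in time $T$ is to compute $f_\kappa^{-1}(y)$, for a random key and a random $y$, with probability at least $1/2$ for all large $n$.

**Definition 3.1** *A* description *$h$ consists of a list of distinct keys and a circuit $C$ with no oracle gates. An output $z$ of $C$ consists of an arbitrary string and, for each listed key $\kappa$, a set $Y_\kappa(z)$ of* targets*. The* hash-and-invert distribution *$D_h$ runs $C$ on random coins, and outputs $h$, $z$, and $f_\kappa^{-1}(y)$ for every listed $\kappa$ and every $y\in Y_\kappa(z)$. It has* width *$q$ if always $|Y_\kappa(z)|\le q(n)$ when $f_\kappa$ acts on $n$ bits.*

The size parameter is $s=|h|$. We assume that $s$ bounds the number of keys, the domain length of each key, and the input and output lengths of $C$.

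Given the trapdoors, $D_h$ is generated by a circuit of polynomial size. If $\Pr[C=z]$ can be computed efficiently, for example because $z$ includes the coins, then one sample gives an exact evaluator. It reads $h$ from that sample, checks the preimages in its input, and returns $\Pr[C=z]$ or $0$.

### 3.2 Tools

We use two standard facts.

The first concerns conditioning. Let $U$ be a distribution and $\mu$ a nonnegative measure with $\|\mu-U\|_1=e<1$. Then $\mu$ has mass at least $1-e$, and its normalization is within distance $\Delta\le e$ of $U$. This holds because normalizing moves $\mu$ by at most $e$ in the $L_1$ norm.

The second is McDiarmid's inequality [19]. If $\phi$ is a function of independent variables, and changing the $i$th variable changes $\phi$ by at most $c_i$, then
$$\Pr[\,|\phi-\mathbf E\phi|\ge\eta\,]\le 2\exp\Big(-2\eta^2\Big/\sum_i c_i^2\Big).$$

### 3.3 The construction

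For a key $\kappa$ and a string $u$ of length at most $n$, let $D_{\kappa,u}$ be the hash-and-invert distribution whose only target is a uniformly random $n$-bit extension of $u$. These distributions form the *prefix class*. It has width one, and every string in the support of $D_{\kappa,u}$ has probability $2^{|u|-n}$. So it is learnable with an evaluator, exactly and from one sample.

The *$\ell$-bit prefix problem* is to find, for a random $u\in\{0,1\}^\ell$, some $x$ such that $f_\kappa(x)$ begins with $u$.

**Theorem 3.2** *Suppose that the prefix class is efficiently learnable with a generator. Then there is a constant $c>1$ such that, for all $n\ge2$ and $1\le d\le\ell\le n$, the $\ell$-bit prefix problem can be solved for every key, with probability at least $1/2$, in time $2^{\ell/d}n^{c^d}$. The algorithm uses the permutation and the learner as black boxes, and calls the learner $d-1$ times.*

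**Proof.** Choose an integer $a$ so that the learner, run with $\delta=\epsilon$, takes time at most $t(\epsilon)=(n/\epsilon)^a$. This also bounds the number of samples and the size of the generator. We stop the learner if it exceeds the bound. We identify a sample with its preimage $x$, from which the rest is easily computed.

Split $u$ into $d$ blocks of length at most $b=\lceil\ell/d\rceil$. Let $S_i$ be the set of $x$ such that $f_\kappa(x)$ begins with the first $i$ blocks, and let $U_i$ be uniform on $S_i$. Put $t_d=1$, and for $i=d-1,\dots,0$ put
$$\epsilon_i=\frac1{20n\,t_{i+1}},\qquad t_i=t(\epsilon_i).$$

Let $G_0$ be the uniform generator. In stage $i=1,\dots,d$, run $G_{i-1}$ independently $40n2^bt_i$ times and keep the first $t_i$ outputs that lie in $S_i$. Abort if there are fewer. If $i<d$, give these points to the learner, with parameter $\epsilon_i$, and call its output $G_i$. If $i=d$, output the point.

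Say that stage $i$ succeeds if it does not abort and, when $i<d$, we have $\Delta(G_i,U_i)\le\epsilon_i$. Condition on a history in which the earlier stages succeeded. They did not look at the $i$th block $v$, so $v$ is still uniform. Let
$$e_v=2^{|v|}\sum_{x\in S_i}|G_{i-1}(x)-U_{i-1}(x)|.$$
As $v$ varies, the sets $S_i$ partition $S_{i-1}$ into equal parts. Hence $\mathbf E\,e_v\le2\epsilon_{i-1}$, and $\Pr[e_v>1/2]\le4\epsilon_{i-1}$.

Suppose that $e_v\le1/2$, and apply the conditioning fact to $2^{|v|}G_{i-1}$ restricted to $S_i$. A run of $G_{i-1}$ lands in $S_i$ with probability at least $2^{-b-1}$. So by Markov's inequality the stage aborts with probability at most $1/(20n)$. Moreover, the first $t_i$ hits in an unlimited sequence of runs are within distance $t_ie_v$ of $t_i$ independent samples from $U_i$. On true samples the learner fails with probability at most $\epsilon_i$. Taking $\epsilon_d=0$, stage $i$ therefore fails with probability at most
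$$4\epsilon_{i-1}+\frac1{20n}+2t_i\epsilon_{i-1}+\epsilon_i\le\frac{8}{20n}.$$
There are at most $n$ stages, so all succeed with probability more than $1/2$.

Finally, $t_i=(20n^2t_{i+1})^a$, so $\log t_i\le c_0^{\,d}\log n$ for a constant $c_0$. The running time is $2^b$ times a fixed polynomial in $n$ and $\max_i t_i$. □

**Corollary 3.3** *The prefix class is efficiently learnable with an evaluator, but not with a generator, under either of the following assumptions.*

1. *The family cannot be inverted in time $2^{O(n/\log n)}$.*
2. *For some $\gamma>0$ and arbitrarily large constants $K$, the prefix problem with $\ell=\lceil K\log n\rceil$ cannot be solved with probability $1/2$ in time $2^{\gamma\ell}$.*

*If the family merely cannot be inverted in polynomial time, then no polynomial-time learner using $t(n)$ samples has both error and failure probability at most $1/(20n\,t(n))$.*

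**Proof.** For (1), take $\ell=n$ and $d=\lfloor\frac12\log_c n\rfloor$, so that $n^{c^d}\le n^{\sqrt n}$. For (2), take $d=\lceil2/\gamma\rceil$ and $K\ge2c^d/\gamma$. For the last claim, run the algorithm above with $d=\ell=n$, and with every $t_i$ equal to $t(n)$. The same error estimate holds, and the running time is polynomial. □

The second assumption says that matching a short prefix is a proof of work, in the spirit of [7].

The proof of Theorem 3.2 does not need $f_\kappa$ to be injective. It applies to any efficiently computable function onto $\{0,1\}^n$ whose preimage sets all have the same size. This lets us return to Naor's candidate.

**Corollary 3.4** *Suppose that, for random keys and random $y$, the equation $f_1(x_1)\oplus f_2(x_2)=y$ cannot be solved with probability $1/2$ in time $2^{O(n/\log n)}$. Then there is a family of pairs $(F_1,F_2)$ of trapdoor permutations for which the distributions $(F_1^{-1}(y),F_2^{-1}(y))$, with $y$ uniform, are not efficiently learnable with a generator. This holds even if the learner is given the pair.*

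**Proof.** For a string $u$ of length $j$, write $f_i(x_i)=(\alpha_i,\beta_i)$ with $|\alpha_i|=j$. For $w_1,w_2\in\{0,1\}^{n-j}$, define
$$F_1(x_1,w_1)=(\alpha_1\oplus u,\beta_1,w_1),\qquad F_2(x_2,w_2)=(\alpha_2,w_2,\beta_2).$$
These are trapdoor permutations. Their values agree exactly when $\alpha_1\oplus\alpha_2=u$, $w_1=\beta_2$ and $w_2=\beta_1$. So a sample is a uniform pair $(x_1,x_2)$ such that $f_1(x_1)\oplus f_2(x_2)$ begins with $u$, together with data computable from that pair. Apply Theorem 3.2 to the function $f_1(x_1)\oplus f_2(x_2)$, with the parameters of Corollary 3.3(1). □

## 4 A learner that cannot be trained on its own output

Our oracles have two parts. The first part, $\mathcal T$, is an ideal family of trapdoor permutations. For each $n$ it has independent random permutations $g$ and $f_\kappa$, for $\kappa\in\{0,1\}^n$, of $\{0,1\}^n$. It answers queries for $g(\tau)$, for $f_\kappa(x)$, and, given $\tau$ and $y$, for $f_{g(\tau)}^{-1}(y)$. Thus $\tau$ is the trapdoor of the key $g(\tau)$.

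The second part, $\mathcal G$, does the learner's work. The learner packs its samples into a *header* $H$, and outputs the circuit that maps a seed $\sigma$ to $\mathcal G(H,\sigma)$.

The *cost* of an algorithm is the total length of its queries and its output. Its other computation is free. It has *$d$ rounds* if it declares headers in at most $d$ batches, and queries $\mathcal G$ only on headers already declared. Declarations count toward the cost, and all other behaviour may be adaptive. A black-box reduction that calls the learner in $d$ batches, and runs the resulting generators as it pleases, has $d$ rounds.

**Theorem 4.1** *Let $q=q(n)$ and $d=d(n)$ be positive integers, and let $J=\lceil\log(n+1)\rceil$. For each of the following statements there is a distribution on oracles $(\mathcal T,\mathcal G)$ that satisfies it.*

*(a) The hash-and-invert distributions over $\mathcal T$ of width $q$ are efficiently learnable with a generator. For large $n$, every algorithm of cost at most $T=\lfloor2^{n/(20qJ)}\rfloor$ finds $f_\kappa^{-1}(y)$ with probability at most $2^{-n/2}$.*

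*(b) All hash-and-invert distributions over $\mathcal T$ are efficiently learnable with a generator. For large $n$, every $d$-round algorithm of cost at most $T=\lfloor2^{n/(20d)}\rfloor$ finds $f_\kappa^{-1}(y)$ with probability at most $2^{-n/2}$.*

*Learnability holds for every oracle in the support. The inversion probabilities are over the oracle, $\kappa$ and $y$.*

By Markov's inequality and the Borel-Cantelli lemma, almost every oracle holds each uniform algorithm within these limits to success probability $2^{-n/4}$, for all large $n$. So no black-box reduction can run within them. Since Theorem 3.2 relativizes, (a) is tight for constant $q$, and (b) is tight for $d\le\frac12\log_c n$, in both cases up to the constant in the exponent.

### 4.1 The oracle

For each $n$, put $N=2^n$ and $B=16T^2$. Every $y\in\{0,1\}^n$ has a *price* $p(y)\ge2/N$, and we write $p(S)=\prod_{y\in S}p(y)$. In case (b) all prices are $2/N$. In case (a),
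$$p(y)=\frac2N\,B^{\,q\,(J-\rho(y))},$$
where the *rank* $\rho(y)\in\{0,\dots,J\}$ will be fixed in Lemma 4.2. Prices do not depend on $\mathcal T$.

A header is $H=(h,1^r,W)$. Here $h$ is a description, $r\ge1$ is an accuracy parameter, and $W$ is a list of triples $(\kappa,y,x)$. Put
$$s=|h|,\qquad k=s+r,\qquad \beta=\frac1{sr},\qquad \eta=\frac1{256s^6r^3},\qquad \theta=\frac{\eta^2}{2sk}.$$

The next definitions refer to one key $\kappa$ listed in $h$, acting on $n$ bits. For a set $S$ of $n$-bit strings, let
$$\pi(S)=\Pr_z[S\subseteq Y_\kappa(z)],$$
where $z$ is a random output of $C$. A string $y$ is *heavy* if $\pi(\{y\})\ge\theta$, and *light* otherwise. Let $L(z)$ be the set of light strings in $Y_\kappa(z)$.

The *level* of a set $L$ of light strings is the least integer $j\ge0$ such that
$$\pi(S)\le B^{j|S|}p(S)\qquad\text{for all nonempty }S\subseteq L.$$
This is a weighted, pointwise form of the spread condition of Talagrand [24]. A set *certifies* $j$ if it contains $k$ pairwise disjoint sets of light strings, each of level at least $j$. Every set certifies $0$. None of these notions depends on $\mathcal T$.

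Let $V$ be the set of $y$ for which $W$ has a triple $(\kappa,y,x)$ with $f_\kappa(x)=y$. The key $\kappa$ *accepts* $z$ if all heavy strings of $Y_\kappa(z)$ lie in $V$ and the following holds.

- In case (a): $L(z)$ has level $0$, or $V$ certifies $2$, or $4s^2r>N$.
- In case (b): $V$ certifies the level of $L(z)$.

For each header $H$, the oracle has an independent random permutation $R_H$ of $\{0,1\}^s$. On the query $(H,\sigma)$, it runs $C$ on the coins $R_H(\sigma)$, ignoring any that are not needed, and obtains $z$. If every listed key accepts $z$, it returns the corresponding sample of $D_h$, preimages included. Otherwise it returns $\bot$.

### 4.2 Learning

The first lemma concerns only case (a).

**Lemma 4.2** *The ranks can be chosen so that the following holds for every $h$ of width $q$, every $r$, and every listed key with $4s^2r\le N$. If $L(z)$ has level at least $1$ with probability greater than $\beta$, then it has level at least $2$ with probability at least $\eta$.*

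**Proof.** Choose all ranks independently, with $\Pr[\rho(y)\ge j]=2^{-(2^j-1)}$ for $0\le j\le J$. Each value $j$ then has probability at least $2^{-2^j}$.

Fix $h$, $r$ and the key. For $i=1,2$, let $\phi_i$ be the probability over $z$ that $L(z)$ has level at least $i$. It is a function of the ranks.

Let $j_0$ be the least $j$ with $2^{2^j-1}\ge4s^2r$. Then $1\le j_0\le J$, because $4s^2r\le N$. By minimality, $2^{2^{j_0}}<64s^4r^2$.

Fix $z$. The level of $L(z)$ depends only on the ranks of its own elements. The probability that one of these ranks is at least $j_0$ is at most $s/(4s^2r)=\beta/4$.

Consider an assignment of ranks to $L(z)$, all below $j_0$, for which the level is at least $1$. Some nonempty $S\subseteq L(z)$ has $\pi(S)>p(S)$. Raise the rank of one element of $S$ by one. This divides $p(S)$ by $B^q\ge B^{|S|}$, so the level is now at least $2$. The new assignment is at least $1/(64s^4r^2)$ times as likely as the old one, and it arises in this way from at most $s$ assignments. Averaging over $z$ gives
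$$\mathbf E\phi_2\ \ge\ \frac{\mathbf E\phi_1-\beta/4}{64s^5r^2}.\tag{1}$$

Changing the rank of a light string $y$ changes each $\phi_i$ by at most $\pi(\{y\})$, and the ranks of heavy strings have no effect. The sum of the squares of these bounds is at most $\theta\sum_y\pi(\{y\})\le\theta s$. By McDiarmid's inequality, both $\phi_i$ are within $\eta$ of their means, except with probability $4\exp(-4k)$.

Summing over all descriptions, keys and accuracies gives
$$\sum_{s,r\ge1}s\,2^s\cdot4\exp(-4(s+r))<1.$$
So some choice of ranks is within these bounds in all cases at once, and we fix it. Now $\phi_1>\beta$ implies $\mathbf E\phi_1\ge3\beta/4$. Then (1) gives $\mathbf E\phi_2\ge2\eta$, and so $\phi_2\ge\eta$. □

The learner sets $r=\lceil\max(1/\epsilon,1/\delta)\rceil$, reads $h$ from a sample, and draws $m=\lceil\theta^{-2}\rceil$ further samples. It puts all their triples in $W$ and outputs the circuit $\sigma\mapsto\mathcal G(H,\sigma)$. This takes polynomial time.

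**Lemma 4.3** *Let $h$ be any description in case (b), or one of width $q$ in case (a). With probability at least $1-1/r$, the learner's generator is within distance $1/r$ of $D_h$.*

**Proof.** Fix a key. It has at most $s/\theta$ heavy strings, and each is missing from $V$ with probability at most $\exp(-1/\theta)$.

Let $j$ be the largest integer such that $L(z)$ has level at least $j$ with probability at least $\eta$. We claim that $V$ certifies $j$, except with probability $k\exp(-1/\theta)$.

Divide the samples into $k$ groups, each of size at least $2/(\eta\theta)$. From each group in turn, try to pick a sample whose $L(z)$ has level at least $j$ and is disjoint from the sets already picked. Those sets contain at most $ks$ light strings, so a new sample meets them with probability at most $ks\theta\le\eta/2$. Each sample is therefore suitable with probability at least $\eta/2$. A group has no suitable sample with probability at most $\exp(-1/\theta)$, which proves the claim.

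Over all keys, these failures have total probability at most $(s^2/\theta+sk)\exp(-1/\theta)\le1/r$. Assume that none occurs.

In case (b), a key rejects only when the level exceeds $j$, which has probability less than $\eta\le\beta$.

In case (a), a key rejects nothing if $4s^2r>N$ or $j\ge2$. Otherwise Lemma 4.2 shows that it rejects with probability at most $\beta$.

Since $R_H$ is a permutation, a uniform seed gives uniform coins. So the generator produces $D_h$, except that outcomes of total probability at most $s\beta=1/r$ are replaced by $\bot$. □

Every accepted sample receives exactly its true probability. If samples have length $\lambda$, then mixing in the uniform distribution with weight $1/r$ gives Kullback-Leibler divergence $O((\lambda+\log r)/r)$. So the class is also learnable in the sense of [14].

### 4.3 One-wayness

Fix a large $n$ and an algorithm of cost at most $T$. We may assume that it is deterministic, and that $T\ge n$, since otherwise it cannot write its answer. Let $(\kappa^*,y^*)$ be the challenge.

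We analyze a *modified game*, with two changes. First, inversion queries that use the trapdoor of $\kappa^*$ are answered by $\bot$. Second, every header has a *cap*, and $\kappa^*$ also rejects any $z$ for which the level of $L(z)$ exceeds the cap. In case (a) all caps are $0$. In case (b), the headers in the $i$th batch have cap $i$.

Every header that is used has $s,r\le T$, so $4s^2r\le N$. The two games therefore proceed identically until one of the following events occurs.

- $E_1$: the algorithm uses the trapdoor of $\kappa^*$ in a query.
- $E_2$: for some header that lists $\kappa^*$, the set $V$ of that key certifies $2$ in case (a), or certifies one more than the cap in case (b).

All probabilities below refer to the modified game. Its answers depend on $g$ only through the values at queried points. Hence $\Pr[E_1]\le T/N$.

Now condition on the challenge, on $g$, and on all the $f_\kappa$ other than $f=f_{\kappa^*}$. We reveal $f$ and the $R_H$ as they are needed, in *steps* of two kinds.

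A *forward step* evaluates $f$ at one point. We use forward steps for the algorithm's own queries, for checking its final answer, and for checking the triples of a header when it is first presented. A *generation step* answers one query $(H,\sigma)$ whose header has been checked.

The *pool* $P$ is the set of $y$ for which $f^{-1}(y)$ has been revealed. The cost bound implies that there are at most $T$ steps and that $|P|\le T$. For every checked header, the set $V$ of $\kappa^*$ lies in $P$. Acceptance depends on $f$ only through $V$. So at any time $f$ is uniform among the permutations consistent with the revealed pairs.

**Lemma 4.4** *Stop the game at any moment up to which all generation steps have cap at most $j$. Then for every fixed set $S$,*
$$\Pr[S\subseteq P]\le(2TB^j)^{|S|}\,p(S).$$

**Proof.** We show first that, whatever the past, a single step adds all the elements of a given nonempty set $S'$ with probability at most $(2B^j)^{|S'|}p(S')$.

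A forward step adds at most one string. It adds a given $y$ with probability at most $1/(N-T)\le2/N\le p(y)$.

A generation step adds nothing if it repeats an earlier query, or if $h$ does not list $\kappa^*$. Otherwise $s\ge n$, and the coins are uniform over at least $2^s-T\ge2^{s-1}$ unused values. So $S'\subseteq Y_{\kappa^*}(z)$ has probability at most $2\pi(S')$. The heavy targets of an accepted $z$ are already in the pool. Hence $S'$ can be added only as a subset of some $L(z)$ of level at most $j$, and in that case $\pi(S')\le B^{j|S'|}p(S')$. This proves the bound for one step.

There are at most $T^{|S|}$ ways to specify the step in which each element of $S$ enters the pool. For each of them, multiply the conditional bounds for the steps involved. □

**Lemma 4.5** *Stop the game as in Lemma 4.4. Except with probability $1/N$, there is no pair $(h,r)$, with $h$ listing $\kappa^*$ and $|h|\le T$, for which $P$ certifies $j+2$.*

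**Proof.** Fix $h$ and $r$. Let $\mathcal S$ be the family of nonempty sets $S$ with $\pi(S)>B^{(j+1)|S|}p(S)$. If $P$ certifies $j+2$, then it contains $k$ disjoint members of $\mathcal S$. Applying Lemma 4.4 to their union bounds the probability of this by $X^k$, where
$$X=\sum_{S\in\mathcal S}(2TB^j)^{|S|}p(S)\ \le\ \sum_{S\neq\emptyset}\pi(S)\Big(\frac{2T}{B}\Big)^{|S|}\ =\ \mathbf E_z\Big[\Big(1+\frac1{8T}\Big)^{|Y_{\kappa^*}(z)|}-1\Big].$$
Since $|Y_{\kappa^*}(z)|\le s\le T$, we have $X\le\exp(1/8)-1<1/7$. Summing over $h$ and $r$ gives at most
$$\sum_{s\ge n}\ \sum_{r\ge1}2^s\,7^{-(s+r)}\le2^{-n}.\qquad\square$$

**Proof of Theorem 4.1.** Learnability is Lemma 4.3.

In case (a), apply Lemmas 4.4 and 4.5 at the end of the game, with $j=0$. They give
$$\Pr[E_2]\le1/N,\qquad \Pr[y^*\in P]\le2T\,p(y^*)\le4TB^{qJ}/N.$$

In case (b), stop the game just after the $i$th batch has been checked. All generation steps so far have cap at most $i-1$. By Lemma 4.5, no header in the batch certifies $i+1$, except with probability $1/N$. Hence $\Pr[E_2]\le d/N$. At the end of the game, Lemma 4.4 with $j=d$ gives $\Pr[y^*\in P]\le4TB^d/N$.

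A correct answer puts $y^*$ in the pool. Since $T\ge2$, we have $B\le T^6$. So $B^{qJ}\le2^{0.3n}$ in case (a), while in case (b) we have $B^d\le2^{0.3n}$ and $d\le n$. Also $T\le2^{0.05n}$. In the real game the algorithm therefore succeeds with probability at most
$$\frac{T+n+4T\cdot2^{0.3n}}{N}\le2^{-n/2}.\qquad\square$$

## 5 Counting hidden-bits proofs makes the hiding unnecessary

The proof systems of [8, 15, 16] are built in two layers. In the *hidden-bits* layer, the prover sees a uniform string $\xi\in\{0,1\}^M$, where $M$ is polynomial in the input length. The verifier sees only the input $x$ and a *view* $v$. The view consists of a set $I$ of positions, the bits $\xi_I$, and a message. The second layer uses a trapdoor permutation to implement the hidden string.

We assume the usual three properties of the hidden-bits layer:

- For $x\in L$, the honest prover's view is accepted with overwhelming probability.
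- For $x\notin L$, only a negligible fraction of the strings $\xi$ are consistent with any accepted view.
- For $x\in L$, an efficient simulator produces the view to within negligible statistical distance.

Naor's countability asks that the probability of a proof can be estimated from what the verifier sees. We use a weak form of it, in which the estimate need not be efficient.

**Definition 5.1** *A hidden-bits system is* countable *if there is a function $\mathrm{est}(x,v)\ge0$, and there are negligible $\epsilon$ and $\delta$, with the following property. For every $x\in L$ and every witness, all but a $\delta$ fraction of the strings $\xi$ satisfy*
$$\sum_{v\text{ consistent with }\xi}\big|\Pr[\text{the prover outputs }v\mid\xi]-\mathrm{est}(x,v)\big|\le\epsilon.$$

This includes systems in which almost every $\xi$ has exactly one accepted view.

**Theorem 5.2** *If $L$ has a countable hidden-bits system, then $L$ has a non-interactive statistical zero-knowledge proof with a public random string. In particular, no NP-complete language has a countable hidden-bits system unless the polynomial hierarchy collapses.*

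**Proof.** Make $\xi$ public, and let the verifier also check that $v$ is consistent with it. Completeness and soundness are unchanged. The new simulator produces $v$ as before, and fills the positions outside $I$ with uniform bits. It remains to show that, given the real view, those bits are indeed nearly uniform.

Fix $x\in L$ and a witness, and let $\mu$ be the distribution of the real pair $(\xi,v)$. Call $\xi$ *good* if it satisfies the inequality of Definition 5.1. Let $\sigma_i$ flip $\xi_i$ when $i\notin I$, and do nothing otherwise. We bound $\|\mu-\mu\circ\sigma_i\|_1$.

Consider first the strings $\xi$ that are good both before and after bit $i$ is flipped. Comparing both conditional probabilities with $\mathrm{est}(x,v)$ shows that they contribute at most $2\epsilon$. The remaining strings form a set of density at most $2\delta$ that is closed under flipping bit $i$. They contribute at most $4\delta$.

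Let $A_i$ be the operation that replaces $\xi_i$ by a fresh random bit when $i\notin I$. Then $A_i\mu=(\mu+\mu\circ\sigma_i)/2$, so $\|\mu-A_i\mu\|_1\le\epsilon+2\delta$. No $A_i$ increases $L_1$ distances, and therefore
$$\|\mu-A_1\cdots A_M\mu\|_1\le M(\epsilon+2\delta).$$
This is negligible, and $A_1\cdots A_M\mu$ is the distribution of the real view with a uniform completion. So the simulation is statistically close.

Languages with statistical zero-knowledge proofs lie in $\mathrm{AM}\cap\mathrm{coAM}$ [10, 1]. If an NP-complete language lies in $\mathrm{coAM}$, the polynomial hierarchy collapses [2]. □

The first assertion holds for each language separately, so it also applies to languages with unique witnesses, such as the one in Naor's construction.

## 6 Open questions and further work

We have not decided whether polynomially secure trapdoor permutations imply the separation by some other route. Within the hash-and-invert framework, Theorem 4.1 leaves a polynomial-time black-box reduction only one possibility. It must have width $\Omega(n/\log^2n)$ and use $\Omega(n/\log n)$ rounds, each for infinitely many $n$. The obstacle to closing this case is that Lemma 4.4 loses a factor for every element of a set, while Lemma 4.2 raises the rank of only one element.

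Outside the framework, one could let the targets depend on values of the permutation or on earlier preimages. One could also use the code of the permutation. Our lower bounds do not cover these options.

Finally, Theorem 3.2 calls the learner with inverse polynomial error, as the definition in [14] allows. It would be interesting to know whether the same assumption rules out generators with a small constant error.

## References

[1] W. Aiello and J. Håstad, *Statistical zero-knowledge languages can be recognized in two rounds*, JCSS 42, 1991.

[2] R. Boppana, J. Håstad and S. Zachos, *Does co-NP have short interactive proofs?*, Information Processing Letters 25, 1987.

[3] A. Blum, A. Kalai and H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. of the ACM 50, 2003.

[4] Z. Brakerski, S. Goldwasser, G. Rothblum and V. Vaikuntanathan, *Weak verifiable random functions*, TCC 2009.

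[5] Y. Dodis, I. Haitner and A. Tentes, *On the instantiability of hash-and-sign RSA signatures*, TCC 2012.

[6] Y. Dodis, R. Oliveira and K. Pietrzak, *On the generic insecurity of the full domain hash*, CRYPTO 2005.

[7] C. Dwork and M. Naor, *Pricing via processing or combatting junk mail*, CRYPTO 1992.

[8] U. Feige, D. Lapidot and A. Shamir, *Multiple non-interactive zero knowledge proofs based on a single random string*, FOCS 1990.

[9] D. Fiore and D. Schröder, *Uniqueness is a different story: impossibility of verifiable random functions from trapdoor permutations*, TCC 2012.

[10] L. Fortnow, *The complexity of perfect zero-knowledge*, STOC 1987.

[11] I. Haitner, J. Hoch, O. Reingold and G. Segev, *Finding collisions in interactive protocols: tight lower bounds on the round and communication complexities of statistically hiding commitments*, SIAM J. Computing 44, 2015.

[12] R. Impagliazzo and A. Wigderson, *Randomness vs time: derandomization under a uniform assumption*, JCSS 63, 2001.

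[13] M. Jerrum, L. Valiant and V. Vazirani, *Random generation of combinatorial structures from a uniform distribution*, Theoretical Computer Science 43, 1986.

[14] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie, *On the learnability of discrete distributions*, STOC 1994.

[15] J. Kilian, *On the complexity of bounded-interaction and noninteractive zero-knowledge proofs*, FOCS 1994.

[16] J. Kilian and E. Petrank, *An efficient noninteractive zero-knowledge proof system for NP with general assumptions*, J. of Cryptology 11, 1998.

[17] M. Lepinski, S. Micali and a. shelat, *Fair-zero knowledge*, TCC 2005.

[18] A. Lysyanskaya, *Unique signatures and verifiable random functions from the DH-DDH separation*, CRYPTO 2002.

[19] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[20] S. Micali, M. Rabin and S. Vadhan, *Verifiable random functions*, FOCS 1999.

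[21] M. Naor, *Evaluation may be easier than generation*, STOC 1996.

[22] W. Quach, L. Tyner and D. Wichs, *Unique NIZKs and steganography detection*, Cryptology ePrint Archive 2025/1898.

[23] A. Risteski and T.-D. Vuong, *A computational phase transition for learning-to-sample from Ising models*, arXiv:2605.24752, 2026.

[24] M. Talagrand, *Are many small sets explicitly small?*, STOC 2010.
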